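# THE PRICE OF INSURING A ONE-DIMENSIONAL CONVEX ROOT FINDER AGAINST NONCONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convexity lets one find a point where an increasing Lipschitz function is nearly zero in fewer evaluations than bisection needs. We ask how much of this gain survives if the method must keep pace with bisection when the function is not convex. For each $\varepsilon\in(0,1/2]$ we give a method whose bracket is never more than $1+\varepsilon$ times as wide as that of bisection. On convex functions it uses only $O(\log(1/\varepsilon))$ evaluations beyond the deterministic minimax number. For small tolerances, no deterministic method achieves a smaller order in $\varepsilon$. The upper bound extends to interval estimates slightly narrower than the tolerance, which yields a probabilistic guarantee. Our constants are absolute but very large.

## 1 INTRODUCTION

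Let $\mathcal G=\mathcal G(m,c)$ consist of the nondecreasing $c$-Lipschitz functions $h:[0,m]\to\mathbb R$ with $h(0)<0<h(m)$, and let $\mathcal H$ consist of its convex members. We seek a *$\delta$-root*, meaning a point $x$ with $|h(x)|<\delta$. Put $R=cm/\delta$ and assume $R>2$. Evaluations at $0$ and $m$ are not counted. Let $N^*$ be the least number of exact evaluations with which some deterministic algorithm finds a $\delta$-root of every $h\in\mathcal H$.

Bisection handles all of $\mathcal G$ in $\lceil\log_2R\rceil-1$ evaluations. Ehrlichman and Henderson (2007) show that $N^*\le\lceil\log_3(R/2)\rceil$ by sampling off center, and they point out that doing so is unwise for general increasing functions. A user who believes that a simulation model is convex, but cannot prove it, seems to face a choice between the two guarantees. We ask whether the choice is necessary.

A *bracketing method* keeps an interval $(a,b)$ with $h(a)<0<h(b)$, evaluates $h$ inside it, and replaces one endpoint. It stops in just two situations. If an evaluation shows that $|h(x)|<\delta$, it returns $x$. If $b-a\le2\delta/c$, it returns the midpoint. Neither rule relies on convexity. We call the method *$\varepsilon$-safe* if, for every $h\in\mathcal G$ and every $j$, its bracket after $j$ updates has width at most

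$$D_j=(1+\varepsilon)\,m\,2^{-j}.$$

For $\varepsilon\le1$, such a method needs at most one evaluation more than the worst case of bisection. The only $0$-safe method is bisection itself.

Our first contribution is an $\varepsilon$-safe method, for each $\varepsilon\in(0,1/2]$, that uses at most

$$N^*+C\log_2(1/\varepsilon)\tag{1}$$

evaluations on every $h\in\mathcal H$. Here $C$ is an absolute constant. The evaluations may be exact, or they may be intervals of width at most $(1-\varepsilon)\delta$ that contain the true value. Our second contribution is a converse: every deterministic $\varepsilon$-safe method needs at least

$$N^*+(1-\log_32)\log_2\min\{1/\varepsilon,R\}-C\tag{2}$$

exact evaluations on some $h\in\mathcal H$. The benchmark $N^*$ allows algorithms that trust convexity completely, and our proofs do not require its value.

Minimax search for the zero of a convex function goes back to Gross and Johnson (1959), who measure error by location. We borrow their dynamic programming viewpoint. From Ehrlichman and Henderson (2007) we borrow the search triangle and the idea of a potential that balances the two outcomes of an evaluation. Wang, Chen, and Xia (2027) determine minimax rates when supergradients of a concave function are available and its slopes are bounded away from zero. All of these guarantees assume the shape constraint.

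Safeguarding a fast method by bisection is classical (Brent 1973). The closest work to ours is Oliveira and Takahashi (2021). Their ITP method projects an interpolation step onto the set of points that preserve the worst case of bisection, and our notion of safety is essentially theirs. They obtain better average performance, and superlinear convergence under smoothness conditions. We know of no earlier method that keeps the bisection bound while attaining even the $\log_3R+O(1)$ bound uniformly on $\mathcal H$.

Section 2 exhibits the conflict between the two goals. Section 3 constructs value functions for the convex problem and proves our key inequality. Section 4 presents the method and establishes (1) and (2) for exact evaluations. Section 5 treats inexact evaluations, and Section 6 closes with remarks.

## 2 AN EXAMPLE

The rule of Ehrlichman and Henderson samples at distance $h(b)/\big(\Delta(2\sqrt{z/\Delta}-1)\big)$ from $b$. Here $\Delta$ is the slope of the chord across the bracket, and $z$ is the known upper bound on the slope at $b$.

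Take $m=1$, $c=4$ and $\delta=3^{-k}/2$. Write $g=h+\delta$, with $g(0)=0$ and $g(1)=1$. If the bracket is $(0,b)$ and $z=4\Delta$, as it is initially, the rule samples at $(1-p)b$ with $p=h(b)/(3g(b))<1/3$. Let $g$ equal $g(b)(1-p)/(1+3p)$ there. Both $z$ and $\Delta$ are then divided by $1+3p$, so the data remain convex and the situation repeats. The height $g(b)$ retains more than a third of its value, and the bracket retains more than two thirds of its width.

Continue until the first step $j$ at which $g(b)<6\delta$. Then $j\ge k$, $h(b)\ge\delta$ and $b\ge(2/3)^j$. Now abandon convexity, and let $h$ be constant on $[0,b]$ except for a single ramp of slope $4$. Finding the ramp takes $\log_2(b/\delta)-O(1)$ further evaluations, however they are chosen. The total is at least $2k-O(1)$, about 26% more than bisection needs.

On these data a safe method must leave the convex rule after a bounded number of steps, before it has seen any sign of nonconvexity. Our remedy is to lean toward the midpoint at every step, by an amount that depends on how much room remains below $D_j$. A negative value then costs some progress on the convex problem but creates room. A positive value may use up room, but it brings extra progress. We must show that the exchange rate is favorable.

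## 3 VALUE FUNCTIONS

### 3.1 States

A *state* consists of a bracket $(a,b)$ of width $\ell$, a height $y>0$, and a length $d>0$. We set $\eta=\sqrt{\ell/d}$. Initially the bracket is $(0,m)$, $y=h(m)$ and $d=y/c$, so $\eta\ge1$.

Write a sample point as $x=b-t$, where $t=\ell/\gamma^2$ and $\gamma>1$. Put $\zeta=\eta/\gamma$, so that $t=\zeta^2d$. There are two updates.

- After a *negative* value, $x$ replaces $a$, while $y$ and $d$ are kept. The new $\eta$ is $\zeta$.
- After a *positive* value $\tilde y$, $x$ replaces $b$, and we set $y'=\min\{\tilde y,(1-\gamma^{-2})y\}$ and $d'=ty'/(y-y')$. The new $\eta$, which we denote by $\xi$, satisfies $\xi\ge1$ and

$$y'=v(\gamma,\xi)\,y,\qquad v(\gamma,\xi)=\frac{\gamma^2-1}{\gamma^2-1+\xi^2}.$$

These updates make sense for any data. If $h\in\mathcal H$ and evaluations are exact, then $y=h(b)$, and $y/d$ bounds the slope of $h$ on $[0,b]$. For $\gamma,\xi>1$ we have the identity

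$$\frac1{v(\gamma,\xi)(\xi-1)}=\frac2{\gamma-1}\,(1+E),\qquad E=\frac{(\xi-1-\gamma)^2}{2(\gamma+1)(\xi-1)}.\tag{3}$$

### 3.2 The Balanced Point

Call a continuous increasing bijection $V:[1,\infty)\to[0,\infty)$ *admissible* if $V(\eta)/(\eta-1)$ is nonincreasing and $V(\eta)/\ln\eta$ is nondecreasing.

**Proposition 1.** *If $V$ is admissible, then so is $W(\gamma)=\sup_{\xi\ge1}v(\gamma,\xi)V(\xi)$. For $\gamma>1$ the supremum is attained in $(1,1+\gamma]$.*

*Proof.* By (3), $v(\gamma,\xi)(\xi-1)$ is largest at $\xi=1+\gamma$. Since $V(\xi)/(\xi-1)$ is nonincreasing, the second claim follows. Hence $W$ is locally Lipschitz, with $W(1)=0$.

Let $\gamma>1$ be a point of differentiability, and let $\xi\le1+\gamma$ be a maximizer. Put $\sigma=\gamma^2-1$ and $u=\sigma/\xi^2$. Then

$$W'(\gamma)/W(\gamma)=\partial_\gamma\ln v(\gamma,\xi)=\frac{2\gamma}{\sigma(1+u)}.$$

It suffices to place this quantity between $1/(\gamma\ln\gamma)$ and $1/(\gamma-1)$. The upper bound follows from $u\ge(\gamma-1)/(\gamma+1)$.

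With $\lambda=\ln(1+\sigma)$, the lower bound reads $\lambda/(1-e^{-\lambda})\ge1+u$. Maximality of $\xi$ and monotonicity of $V/\ln$ give $v(\gamma,\xi')\ln\xi'\le v(\gamma,\xi)\ln\xi$ for all $\xi'\ge\xi$. Differentiating at $\xi'=\xi$ yields $\ln\xi^2\ge1+u$, that is, $\sigma\ge ue^{1+u}$.

If $u\ge1$, then $\lambda\ge1+u$ and we are done. If $u\le1$, then $e^{2u}-1=2e^u\sinh u\le ue^{1+u}$, so $\lambda\ge2u$. In that case $\lambda/(1-e^{-\lambda})\ge1+\lambda/2\ge1+u$. ∎

Let $V_0(\eta)=\eta-1$. Given an admissible $V_{n-1}$, let $W_{n-1}$ be as in Proposition 1. Each $\eta\in[1,4]$ has a unique *balanced factorization* $\eta=\zeta_*\gamma_*$ with $V_{n-1}(\zeta_*)=W_{n-1}(\gamma_*)$. Define $V_n(\eta)$ to be this common value. For $\eta\ge4$ define

$$V_n(\eta)=\mu_n(\eta-1),\qquad\mu_n=V_n(4)/3.$$

The function $V_n$ is again admissible. Indeed, in terms of an inverse function $A$, admissibility says that $(A(w)-1)/w$ is nondecreasing and $(\ln A(w))/w$ is nonincreasing. Both properties pass to the product $V_{n-1}^{-1}(w)\,W_{n-1}^{-1}(w)$, and the linear extension preserves admissibility.

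**Proposition 2.** *Let $n\ge1$, $1<\eta\le4$ and $\theta_*=(\zeta_*-1)/(\eta-1)$. Then*

$$\gamma_*-1\le3(\zeta_*-1),\qquad\gamma_*(\gamma_*+2)\le12,\qquad\tfrac16\le\theta_*\le\tfrac13.\tag{4}$$

*Moreover, $V_{n-1}/6\le V_n\le V_{n-1}/3$ on $[1,\infty)$.*

*Proof.* Write $\zeta_*=1+\rho$ and take $\xi=\sqrt e\,\zeta_*$. Then

$$V_{n-1}(\zeta_*)=W_{n-1}(\gamma_*)\ge v(\gamma_*,\xi)\,\frac{\ln\xi}{\ln\zeta_*}\,V_{n-1}(\zeta_*).$$

Rearranging and applying Taylor's theorem gives

$$\gamma_*^2-1\le2e\,\zeta_*^2\ln\zeta_*\le2e\big(\rho+\tfrac32\rho^2+\tfrac13\rho^3\big).$$

For $\rho\le0.6$ the right side is at most $5.44\rho+9.25\rho^2\le(1+3\rho)^2-1$. For $\rho>0.6$ we have $\gamma_*<2.5<1+3\rho$. This proves the first inequality in (4). The second follows because $\gamma_*(\gamma_*+2)\le3\gamma_*\zeta_*$. Also $\eta-1\le\min\{\rho(4+3\rho),3\}\le6\rho$, so $\theta_*\ge1/6$.

By (3), $W_0(\gamma)=(\gamma-1)/2$. Thus $w=V_1(\eta)$ solves $(1+w)(1+2w)=\eta$ for $\eta\le4$, and so $V_1\le V_0/3$. The recursion is monotone and positively homogeneous, so $V_n\le V_{n-1}/3$ for all $n$. Finally, $V_n(\eta)=V_{n-1}(\zeta_*)\ge\theta_*V_{n-1}(\eta)$ for $\eta\le4$. This gives $\theta_*\le1/3$ and $V_n\ge V_{n-1}/6$, and the latter extends beyond $4$ by linearity. ∎

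The numbers $\mu_n$ limit what any deterministic algorithm can do on $\mathcal H$.

**Proposition 3.** *Let $0\le a_0<m$ and $y_0=c(m-a_0)/16>\delta$. Consider the functions $h\in\mathcal H$ with $h=-\delta$ on $[0,a_0]$ and $h(m)=y_0-\delta$. If a deterministic algorithm finds a $\delta$-root of each of them in $n$ exact evaluations, then $\mu_nc(m-a_0)<35\delta$.*

*Proof.* An adversary builds $g=h+\delta$. It starts from the state with bracket $(a_0,m)$, $y=y_0$ and $d=y_0/c$, in which $\eta=4$. When $k\ge1$ evaluations remain, it takes the balanced factorization defining $V_k(\eta)$ and sets $x_*=b-\ell/\gamma_*^2$.

If the next query is at most $x_*$, the adversary sets $g=0$ on $[0,x_*]$ and makes the negative update at $x_*$. Otherwise it takes a maximizer $\xi\in(1,1+\gamma_*]\subset(1,4]$ for $W_{k-1}(\gamma_*)$. It sets $g(x_*)=v(\gamma_*,\xi)y$, makes $g$ linear on $[x_*,b]$, and makes the positive update. The new piece has slope $y'/d'\le y/d$, because $b-x_*\ge d$.

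In both cases the query is answered, $\eta$ stays in $(1,4]$, and $yV_k(\eta)$ keeps its value as $k$ decreases. The final state therefore has $y(\eta-1)=3\mu_ny_0$.

Complete $g$ on $[a,b]$ either by $y[1-(b-x)/d]_+$ or by the chord. Both choices give members of the family. A $\delta$-root of the first lies to the right of $b-d$. If it is also a $\delta$-root of the second, then

$$2\delta>y(1-\eta^{-2})\ge\tfrac5{16}\,y(\eta-1)=\tfrac{15}{256}\,\mu_nc(m-a_0).\qquad∎$$

Taking $a_0=0$, and noting that $\mu_n\le1$ covers the case $R\le16$, we obtain

$$\mu_{N^*}R<35.\tag{5}$$

### 3.3 Leaving the Balanced Point

We now bound the exchange rate described in Section 2. For $\eta>4$, let $\theta_*$ denote its value at $\eta=4$.

**Proposition 4.** *Let $n\ge1$, $\eta>1$ and $0\le\theta<1$. Put $\zeta=1+\theta(\eta-1)$, $\gamma=\eta/\zeta$ and $r=\theta/\theta_*$.*

*(a) If $\theta\ge\theta_*$, then $V_{n-1}(\zeta)\le rV_n(\eta)$, and for every $\xi\ge1$,*

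$$v(\gamma,\xi)V_{n-1}(\xi)\le\frac{V_n(\eta)}{1+\frac{13}{12}\kappa\,(r-1)},\qquad\kappa=(1-1/\xi)^2.\tag{6}$$

*(b) If $\theta\le\theta_*$ and $\eta\le2$, then $V_{n-1}(\zeta)+W_{n-1}(\gamma)\le2V_n(\eta)$.*

*Proof.* Write $V=V_{n-1}$, $W=W_{n-1}$ and $w=V_n(\eta)$.

(a) Suppose first that $\eta\le4$, so that $w=V(\zeta_*)=W(\gamma_*)$ and $1<\gamma\le\gamma_*$. The bound on $V(\zeta)$ follows from admissibility. For (6) we may assume $\xi>1$. Put

$$s=\frac{\gamma_*-\gamma}{\gamma(\gamma_*-1)},\qquad Q=\Big(1-\frac1\xi\Big)\frac{1+\gamma_*}{\gamma_*}.$$

By (4),

$$r-1=\frac{\zeta_*}{\zeta_*-1}\cdot\frac{\gamma_*-\gamma}\gamma\le(\gamma_*+2)s,\qquad\frac{13}{12}(\gamma_*+2)\le\frac{(1+\gamma_*)^2}{\gamma_*}.$$

It is therefore enough to show that

$$\frac w{v(\gamma,\xi)V(\xi)}\ge1+Q^2\gamma_*s.\tag{7}$$

*Case $\xi\le1+\gamma_*$.* Let $\sigma=\gamma^2-1$ and $\sigma_*=\gamma_*^2-1$. Since $w\ge v(\gamma_*,\xi)V(\xi)$, the left side of (7) is at least

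$$\frac{v(\gamma_*,\xi)}{v(\gamma,\xi)}=1+\frac{\sigma_*/\sigma-1}{1+\sigma_*/\xi^2}.$$

The function $\gamma(\gamma_*+\gamma)/(\gamma^2-1)$ decreases in $\gamma$, so

$$\frac{\sigma_*}\sigma-1=s(\gamma_*-1)\frac{\gamma(\gamma_*+\gamma)}{\gamma^2-1}\ge\frac{2\gamma_*^2s}{\gamma_*+1}.$$

Next, $(1-u)^2(1+\sigma_*u^2)$ has derivative $2(1-u)[\sigma_*u(1-2u)-1]$. This is nonpositive on $[0,1]$, because $\sigma_*<8$ by (4). Hence $Q^2(1+\sigma_*/\xi^2)$ is at most its value at $\xi=1+\gamma_*$, which is $2\gamma_*/(\gamma_*+1)$. The two estimates give (7).

*Case $\xi\ge1+\gamma_*$.* Here $Q\ge1$. By admissibility and (3),

$$\frac{V(\xi)}{\xi-1}\le\frac{V(1+\gamma_*)}{\gamma_*}\le\frac{2w}{\gamma_*-1}.$$

Using (3) again, the left side of (7) is at least $(1+E)/\omega$, where $\omega=(\gamma-1)/(\gamma_*-1)$. We have $\omega=1-\gamma s$ and $\gamma_*\omega=\gamma(1-s)$. Maximizing a quadratic in $s$ gives

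$$\omega(1+Q^2\gamma_*s)-1=\gamma s(Q^2-1-Q^2s)\le\frac{\gamma(Q^2-1)^2}{4Q^2}\le\gamma(Q-1)^2.$$

Now $Q-1=(\xi-1-\gamma_*)/(\xi\gamma_*)\le(\xi-1-\gamma)/(\xi\gamma)$. Also $\gamma\xi^2\ge4\gamma(\xi-1)\ge2(\gamma+1)(\xi-1)$. So $\gamma(Q-1)^2\le E$, which proves (7).

For $\eta\ge4$ the ratio $w/(\eta-1)$ is constant. It thus suffices to check that $V(\zeta)/(\eta-1)$ and $v(\gamma,\xi)/(\eta-1)$ are nonincreasing in $\eta\ge4$ when $\theta\ge1/6$ and $\xi$ are fixed. The first equals $\theta V(\zeta)/(\zeta-1)$, so admissibility applies. The second equals

$$\frac{1-\theta}{\gamma^2-1+\xi^2}\cdot\frac{\eta+\zeta}{\zeta^2}.$$

Here $\gamma$ increases with $\eta$. The last factor has derivative $[(1-\theta)^2-\theta(1+\theta)\eta]/\zeta^3$, whose numerator is at most $25/36-28/36<0$.

(b) Write $\zeta=\zeta_*^\lambda$ with $0\le\lambda\le1$. Admissibility gives $V(\zeta)\le\lambda w$ and $W(\gamma)\le w(\gamma-1)/(\gamma_*-1)$. The ratio $(\gamma-1)/(\gamma_*-1)$ is convex in $\lambda$ and equals $1$ at $\lambda=1$. At $\lambda=0$ it equals $\zeta_*/(1-\theta_*)\le(4/3)/(2/3)=2$. It is therefore at most $2-\lambda$. ∎

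## 4 EXACT FUNCTION EVALUATIONS

Fix $\varepsilon\in(0,1/2]$ and put $K=10^6$. We write $D$ for the current allowance $D_j$, which halves at every evaluation. The method has three phases, and the two stopping rules apply throughout. Propositions 5 and 6 use only the update formulas, so they hold whatever values are reported.

### 4.1 Creating Room

The first phase turns the margin $\varepsilon$ into a large constant factor. Let

$$\Omega=\frac{D-\ell}{\ell-d/8},\qquad X=1+\frac2K.$$

Initially $\varepsilon\le\Omega<1$.

**Phase 1.** While $\Omega<10^4$ and $\eta^2\ge1/2$, sample at $b-t$, where $t$ solves $D/2-t=X\Omega\,(t-d/8)$.

**Proposition 5.** *Each step of Phase 1 has $1<\gamma\le2$. After $j$ steps, $\ell<D$ and*

$$y\eta\le6^{-j}cmB,\qquad B=(2\cdot10^4/\varepsilon)^K.\tag{8}$$

*Proof.* Suppose that $\Omega>0$ before a step. Then $d\le2\ell<2D$, so

$$p:=\frac{t-d/8}{\ell-d/8}=\frac{D/2-d/8}{D-d/8}\cdot\frac{1+\Omega}{1+X\Omega}\in\Big[\frac14,\frac12\Big].$$

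Thus $\ell/4\le t<\ell$. We claim that each step divides $y\eta/\Omega^K$ by at least $6$.

A negative value decreases $y\eta$ and multiplies $\Omega$ by $X$, and $X^K>6$. A positive value leaves a bracket of width $(1-p)(\ell-d/8)$ and multiplies $\Omega$ by

$$\frac{1-pX}{1-p}\cdot\frac1{1-1/(8\xi^2)}.$$

The first factor lies in $[1-2/K,1]$. The same value multiplies $y\eta$ by $v(\gamma,\xi)\xi/\eta\le3\sqrt2/\xi$. Since $(1-2/K)^{-K}<8$, it multiplies $y\eta/\Omega^K$ by at most

$$34\,\xi^{-1}e^{-K/(8\xi^2)}\le68/\sqrt{eK}<1/6.$$

This proves the claim. In both cases $\Omega$ stays positive and grows by a factor of at most $8/7$, so it stays below $2\cdot10^4$. Initially $y\eta\le y\eta^2=cm$, and (8) follows. ∎

### 4.2 Trading Room for Progress

Phase 2 is run only if Phase 1 ends with $\eta>1$. Let $n$ be the least nonnegative integer with $yV_n(\eta)e^K\le\varepsilon\delta$. With $\tau=0.998$, define the *room* $S$ and the *potential* $\Phi$ by

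$$S=\ln\frac D{2000(\ell-\tau d)},\qquad\Phi=yV_n(\eta)\,e^{K/S}.$$

At the start, $\Omega\ge10^4$ gives $D\ge7500\ell$. Hence $S>1$ and $\Phi\le\varepsilon\delta$.

Suppose that we sample at $b-\zeta^2d$, where $1\le\zeta<\eta$, and put $p=(\zeta^2-\tau)/(\eta^2-\tau)$. The room after a negative or a positive value is, respectively,

$$S^-(\zeta)=S-\ln(2p),\qquad S^+=S-\ln(2-2p)-\ln(1-\tau/\xi^2).$$

**Phase 2.** While $n\ge1$ and $\eta>1$, do the following. If $S^-(1)\le0$, take $\zeta=1$. Otherwise take the $\zeta\in(1,\eta)$ for which $S^-(\zeta)>0$ and

$$V_{n-1}(\zeta)\,e^{K/S^-(\zeta)}=V_n(\eta)\,e^{K/S}.\tag{9}$$

Sample at $b-\zeta^2d$ and decrease $n$ by one.

Equation (9) has exactly one such solution. Its left side increases continuously from $0$, and it either tends to infinity as $S^-\downarrow0$ or exceeds the right side at $\zeta=\eta$.

**Proposition 6.** *Each step of Phase 2 has $1<\gamma\le6$ and leaves $\ell\le D/2$. At the end of the phase, $y(\eta-1)\le\varepsilon\delta$.*

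*Proof.* If $S>0$ and $\eta\ge1$, then $\ell\le500(\ell-\tau d)<D/4$, so $\ell\le D/2$ after the next step. A negative value at $\zeta=1$ ends the phase with $\eta=1$. Any other negative value keeps $S>0$ and preserves $\Phi$, by (9). Since $V_0(\eta)=\eta-1$, it remains to bound $\gamma$ and to show that a positive value gives $S^+>0$ without increasing $\Phi$.

Put $\theta=(\zeta-1)/(\eta-1)$. We use the inequality

$$\ln(2-e^{-s})\le\frac s{1+s}\qquad(s\ge0),\tag{10}$$

which follows by comparing derivatives, since $2e^s-1\ge(1+s)^2$.

*Case $p\le1/2$.* Here (9) holds. Let $s=-\ln(2p)\ge0$ and $\lambda=K/S-K/(S+s)$, so that $V_{n-1}(\zeta)=e^\lambda V_n(\eta)$. Proposition 4(a), applied at $\theta_*$, shows that $\theta\ge\theta_*$. Hence $\gamma\le1/\theta\le6$ and $e^\lambda\le r\le6$.

Since $\kappa\le1$ and $6^{1.03}<1+\frac{65}{12}$, concavity and then convexity give

$$1+\tfrac{13}{12}\kappa(r-1)\ge\big(1+\tfrac{13}{12}(r-1)\big)^\kappa\ge r^{1.03\kappa}.$$

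By (6), the step therefore multiplies $yV_n(\eta)$ by at most $e^{-1.03\kappa\lambda}$. The loss of room is

$$f=S-S^+=\ln(2-e^{-s})+\ln(1-\tau/\xi^2).$$

If $f\le0$, we are done. Otherwise $s>0$ and $\xi^2>2\tau$, so $\xi>1.4$ and $\kappa>0.08$. We need $f<S$ and $K/(S-f)-K/S\le1.03\kappa\lambda$. Both follow from

$$1.03\,\kappa\,(S/f-1)\ge S/s+1.\tag{11}$$

The minimum of $u^2+(1-u)^2s$ over $u$ is $s/(1+s)$. With (10) and $\xi>1.4$, this gives

$$f\le\frac s{1+s}-\frac\tau{\xi^2}\le\Big(1-\frac{\sqrt\tau}\xi\Big)^2s\le1.01\,\kappa s.$$

Thus $1.01\kappa S/f\ge S/s$. Next, let $M=S+S/s$. Because $\lambda\le\ln6<2$,

$$5\cdot10^5<K/\lambda=S^2/s+S\le M^2/4+M.$$

Hence $M>1400$. Since $f\le s/(1+s)$, we have $S/f\ge M$, and so $0.02\kappa S/f>2.24>1+1.03\kappa$. Adding the two bounds on multiples of $\kappa S/f$ proves (11).

*Case $p>1/2$.* Now $V_{n-1}(\zeta)=e^{-\lambda}V_n(\eta)$ with $0<\lambda\le\infty$. We have

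$$3\theta V_n(\eta)\le\theta V_{n-1}(\eta)\le V_{n-1}(\zeta),$$

so $\theta<1/3$. Then $1/2<p\le\zeta^2/\eta^2<(\eta+2)^2/(9\eta^2)$, which forces $\eta<2$. In particular $\gamma<2$. Also $\theta<\theta_*$, because $V_{n-1}(\zeta)<V_{n-1}(\zeta_*)$. By Proposition 4(b), the step multiplies $yV_n(\eta)$ by at most $2-e^{-\lambda}$.

Put $s=-\ln(2-2p)>0$ and $f=\ln(2p)=\ln(2-e^{-s})$. Then $S^+\ge S+s$, and $1/f\ge1+1/s$ by (10). We also have $K/\lambda\ge S^2/f-S$. This is an equality when (9) holds, and otherwise it follows from $S\le f$. Consequently

$$K(1+1/\lambda)\ge K+S^2/s+S^2-S\ge S^2/s+S.$$

Using (10) once more,

$$\frac KS-\frac K{S^+}\ge\frac K{S^2/s+S}\ge\frac1{1+1/\lambda}\ge\ln(2-e^{-\lambda}).$$

So $\Phi$ does not increase. ∎

### 4.3 The Upper and Lower Bounds

For any state, put $\bar z=(y+36\delta)/d$.

**Phase 3.** Let $\bar x=b-(y-\delta)/\bar z$. If $\ell\le D/2$ and $\bar x\in(a,b)$, sample at $\bar x$. Then bisect until a stopping rule applies.

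**Theorem 7.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$, the three-phase method is $\varepsilon$-safe and uses at most $N^*+C\log_2(1/\varepsilon)$ exact evaluations on every $h\in\mathcal H$.*

*Proof.* Phases 1 and 2 keep $\ell\le D$ by Propositions 5 and 6, and Phase 3 does so by construction. Thus the method is $\varepsilon$-safe.

Let $h\in\mathcal H$. Apart from correctness of the reported signs, we use only two facts about the evaluations. First, sampling a point with $|h|<\varepsilon\delta$ stops the method. Second, every state up to the start of Phase 3 satisfies

$$h(a)<0,\qquad\max\{\varepsilon\delta,\,y-\delta\}\le h(b)\le y,\qquad h\text{ is }\bar z\text{-Lipschitz on }[0,b].\tag{12}$$

Let $N$ be the least nonnegative integer with $3\mu_NcmBe^K\le\varepsilon\delta$. By (5) and Proposition 2, $N\le N^*+O(\log(1/\varepsilon))$.

If $\eta^2\ge1/2$ after $j$ steps of Phase 1, then (8) and (12) give

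$$6^{-j}cmB\ge\varepsilon\delta/\sqrt2>\mu_NcmB\ge6^{-N}cmB,$$

so $j<N$. Thus Phase 1 has at most $N$ steps. Suppose that Phase 2 begins after $j$ of them. Since $V_k(\eta)\le3\mu_k\eta$ for all $k$, and $\mu_{N-j}\le6^j\mu_N$, inequality (8) gives $yV_{N-j}(\eta)e^K\le\varepsilon\delta$. So Phase 2 starts with $n\le N-j$, and the two phases together have at most $N$ steps.

Now fix $\bar z$ at its value at the start of Phase 3. We claim that bisection begins on a bracket of width at most $148\delta/\bar z$.

If $\eta^2<1/2$, then (12) gives $y-\delta<\bar z\ell<y/2+18\delta$. Hence $y<38\delta$ and $\bar z\ell<37\delta$.

Otherwise $\ell\le D/2$ and $y(\eta-1)\le\varepsilon\delta\le y$. This follows from Proposition 6, or from $\Omega\ge10^4$ and $\eta\le1$ if Phase 2 was skipped. Then $\eta\le2$ and

$$\bar z(\bar x-a)=y(\eta^2-1)+36\eta^2\delta+\delta\le148\delta.$$

If $\bar x\ge b$, the claim follows. If $\bar x<b$, then (12) forces $\bar x>a$ and $h(\bar x)\ge0$. The sample at $\bar x$ therefore either stops the method or makes $\bar x$ the right endpoint, and the claim follows again.

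The $i$th bisection point now has $|h|\le148\delta\,2^{-i}$. So at most $\log_2(148/\varepsilon)+1$ bisection steps are taken. ∎

The dependence on $\varepsilon$ cannot be improved.

**Theorem 8.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2]$, every deterministic $\varepsilon$-safe method uses at least*

$$N^*+(1-\log_32)\log_2\min\{1/\varepsilon,R\}-C$$

*exact evaluations on some $h\in\mathcal H$.*

*Proof.* Let $j$ be the largest integer with $2^j\le\min\{1/(2\varepsilon),R/64\}$. If $j<0$, the claim follows from the definition of $N^*$. Otherwise take $a_0=m-m2^{-j-1}$ in Proposition 3, so that $y_0\ge2\delta$. Announce $h(0)=-\delta$ and $h(m)=y_0-\delta$, and answer $-\delta$ to the first $j$ queries.

We show by induction that the width after $i\le j$ answers satisfies $\ell_i\ge D_i-\varepsilon m$. This bound is at least $m2^{-j-1}>2\delta/c$, so the method does not stop. The case $i=0$ is an equality.

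The $i$th query $x$ must satisfy $x-a\le D_i$. To see this, suppose not. Consider the function that equals $-\delta$ up to $a$, rises linearly to $y_0-\delta$ at $x$, and is constant afterwards. It lies in $\mathcal G$ because $D_i\ge y_0/c$, and on it the method would not be safe. Hence $\ell_i\ge\ell_{i-1}-D_i\ge D_i-\varepsilon m$.

The first $j$ queries thus lie in $[0,a_0]$, and they are made on every function in Proposition 3. If $n$ further evaluations always suffice, then $\mu_nR<35\cdot2^{j+1}$.

On the other hand, the proof of Theorem 7 with $\varepsilon=1/2$ shows that $N^*\le\min\{k:\mu_kR\le1\}+O(1)$. Since $\mu_{k+1}\le\mu_k/3$, we obtain $N^*\le n+j\log_32+O(1)$. Therefore $j+n\ge N^*+(1-\log_32)j-O(1)$. ∎

## 5 INEXACT FUNCTION EVALUATIONS

### 5.1 The Same Bound for Interval Estimates

Suppose that an evaluation at $x$ returns an interval $[y^-,y^+]$ of width at most $(1-\varepsilon)\delta$. If the interval lies in $(-\delta,\delta)$, we stop. If $y^-\le-\delta$, then $y^+<0$, and we make the negative update. In the remaining case $y^+\ge\delta$ and $y^-\ge\varepsilon\delta$, and we make the positive update with $\tilde y=y^+$. The initial height is $y=\min\{y^+,cm\}$, computed from the interval at $m$.

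**Theorem 9.** *Theorem 7 remains true when each evaluation returns an interval of width at most $(1-\varepsilon)\delta$ that contains the true value. The benchmark is still the exact-evaluation number $N^*$.*

*Proof.* Signs are reported correctly, and a sample with $|h|<\varepsilon\delta$ stops the method. So we need only verify (12) for $h\in\mathcal H$. It holds initially, since $h(m)<cm$, and a negative update preserves it.

Consider a positive update at $x=b-t$. Convexity and $h(a)<0$ give $h(x)\le(1-\gamma^{-2})y$, so $h(x)\le y'$. Also $h(x)\ge y^-\ge\max\{\varepsilon\delta,y'-\delta\}$. By Propositions 5 and 6, $d'\le\ell=\gamma^2t\le36t$. The slope of $h$ on $[0,x]$ is therefore at most

$$\frac{h(b)-h(x)}t\le\frac{y-y'+\delta}t=\frac{y'}{d'}+\frac\delta t\le\frac{y'+36\delta}{d'}.\qquad∎$$

Some margin in the width is needed. With closed intervals of width $\delta$, every evaluation of $h(x)=\delta(x-x_0)/m$ could return $[-\delta,0]$ or $[0,\delta]$. A bracketing method would then see only signs, and it would need $\log_2R-O(1)$ evaluations for some $x_0$.

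### 5.2 A Probabilistic Guarantee

Whatever intervals are reported, the method keeps $\ell\le D$. It therefore requests at most $J=\lceil\log_2((1+\varepsilon)R)\rceil$ intervals, including the one at $m$. This permits the Bonferroni argument of Ehrlichman and Henderson (2007).

Suppose that each interval has width at most $(1-\varepsilon)\delta$ and, given the past, covers the true value with probability at least $1-\alpha/J$. Then all of them cover with probability at least $1-\alpha$. On that event the returned point is a $\delta$-root, for any $h\in\mathcal G$. If $h$ is also convex, then (1) holds on the same event. The confidence statement thus does not depend on convexity, which affects only the running time.

## 6 CONCLUSION

For fixed $\varepsilon$, keeping the bracket within a factor $1+\varepsilon$ of bisection costs a bounded number of evaluations on convex functions, however small $\delta$ is.

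With exact evaluations, one need not even know the sign of the curvature. Begin with one bisection step. If $h(m/2)$ lies on or below the chord, run our method on the remaining half. Otherwise run it on the corresponding half for $-h(m-x)$. A concave function that meets its chord at the midpoint is affine. Hence this $\varepsilon$-safe method satisfies (1), with one extra evaluation, on every convex and every concave member of $\mathcal G$.

We chose constants to keep the proofs short. The resulting $C$ is of order $10^7$, so our bound does not improve on bisection at practical tolerances. Finding a rule with a small constant remains open, as does the exact coefficient of $\log_2(1/\varepsilon)$.

## REFERENCES

Brent, R. P. 1973. *Algorithms for minimization without derivatives*. Englewood Cliffs, New Jersey: Prentice-Hall.

Ehrlichman, S. M. T., and S. G. Henderson. 2007. Finite-sample performance guarantees for one-dimensional stochastic root finding. In *Proceedings of the 2007 Winter Simulation Conference*, ed. S. G. Henderson, B. Biller, M.-H. Hsieh, J. Shortle, J. D. Tew, and R. R. Barton. Piscataway, New Jersey: IEEE.

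Gross, O., and S. M. Johnson. 1959. Sequential minimax search for a zero of a convex function. *Mathematical Tables and Other Aids to Computation* 13 (65): 44–51.

Oliveira, I. F. D., and R. H. C. Takahashi. 2021. An enhancement of the bisection method average performance preserving minmax optimality. *ACM Transactions on Mathematical Software* 47 (1). doi:10.1145/3423597.

Wang, J., H. Chen, and Y. Xia. 2027. Minimax-optimal root finding for monotone concave functions. Preprint, arXiv:2612.46638.
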